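# Smooth boosting and Bregman projections: how many are needed

Claude

*Autonomous unpublished manuscript*

## Abstract

Kale's boosting algorithm reaches training error $\varepsilon$ from advantage $\gamma$, and keeps its distributions $\varepsilon$-smooth by a Bregman projection in each of its $O(\log(1/\varepsilon)/\gamma^2)$ rounds. A recent lazy variant projects only $O(\log(1/\varepsilon)/\gamma)$ times. We determine how many projections a black-box booster needs, in a model where a projection is an arbitrary global step and each example is reweighted from its own history in between.

For smoothness $\mu\le\varepsilon$, the number is $\mu(1-2\varepsilon)(1-2\gamma)/(4\varepsilon\gamma)$, up to rounding. For small $\varepsilon$ and $\gamma$, it jumps to $\Theta(\log(1/\varepsilon)/\gamma)$ when $\mu/\varepsilon$ is a constant strictly between 1 and 2. At Holenstein's hard-core density $\mu=2\varepsilon$, it is $\Theta(\log(1/\varepsilon)/\gamma^2)$. The matching boosters use many rounds. For $\mu\le\varepsilon/100$, we also give one with $O(1/\gamma)$ projections whose number of rounds is within a factor $O(\log\log(1/\varepsilon))$ of Kale's.

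## 1 Smoothness and Projections

A booster is $\mu$-smooth if none of its distributions gives an example more than $1/\mu$ times the uniform probability. Klivans and Servedio [10] showed that such a booster yields Impagliazzo's hard-core lemma [7] with density $\mu$. Servedio's `SmoothBoost` [15] has $\mu=\varepsilon$ and takes $O(1/(\varepsilon\gamma^2))$ rounds. Kale [8] kept $\mu=\varepsilon$ and reduced the rounds to $O(L/\gamma^2)$, where $L=\ln(1/\varepsilon)$ throughout. Holenstein [6] obtained the density $2\varepsilon$, which is optimal as $\gamma\to0$; see also Barak, Hardt and Kale [2].

A round of Kale's algorithm has two steps. The multiplicative update is *local*: it changes the weight of an example by looking at that example alone. The Bregman projection is *global*: it depends on all the weights. Abbas, Chen, Nguyen and de Wolf [1] showed that one projection every $1/\gamma$ rounds is enough, at the price of a constant factor in smoothness. This is one source of the speedup in their quantum booster. To our knowledge, their count of $O(L/\gamma)$ is the best so far, and no lower bound was known.

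We find the optimal count. For small $\varepsilon$ and $\gamma$, it behaves as follows.

| Smoothness $\mu$ | Projections necessary and sufficient |
|---|---|
| below about $4\varepsilon\gamma$ | none |
| from there up to $\varepsilon$ | about $\mu/(4\varepsilon\gamma)$ |
| $c\varepsilon$, for a constant $1<c<2$ | $\Theta(L/\gamma)$ |
| $2\varepsilon$ | $\Theta(L/\gamma^2)$ |

Thus Kale's density is a threshold. Up to it, the factor $L$ in [1] can be removed, and a constant factor beyond it, the factor is unavoidable. At Holenstein's density, a booster needs as many projections as Kale's algorithm has rounds, up to a constant.

Earlier lower bounds concern calls to the weak learner [5, 12] or samples [3]. The closest are those on parallel boosting, by Karbasi and Larsen [9] and Lyu, Wu and Yang [13], in which the calls of a batch are chosen together in advance. Our calls may depend adaptively on each other through local updates. Without smoothness, `AdaBoost` with a fixed step size needs no global step at all, so the cost we measure is due to smoothness alone.

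We now define the model. The sample $S$ consists of $m$ examples $\langle x_j,y_j\rangle$ with $y_j\in\{\pm1\}$, and $\mathbb E$ denotes the average over $j$. Let $0<\gamma,\varepsilon<1/2$ and $0<\mu\le1$. In each round the booster submits weights $w_j\ge0$, not all zero. They are *$\mu$-smooth* if $\mathbb E[w]\ge\mu\max_jw_j$. The weak learner answers with a hypothesis $h$ taking values in $[-1,1]$. The answer is *valid* if it has advantage $\gamma$, that is, if $\mathbb E[wyh]\ge2\gamma\,\mathbb E[w]$.

The rounds are grouped into *phases*, under the following rules.

1. At the start of a phase, the booster sees all labels and all hypothesis values so far. It fixes the length of the phase. For each round of the phase and each $j$, it also fixes an arbitrary function that computes $w_j$ from the values of the preceding hypotheses at $x_j$.
2. The weights must be $\mu$-smooth whatever the answers are.
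3. After the last round $T$, the booster sees everything again and outputs a classifier $F(h_1(x),\dots,h_T(x))$, with $F$ of its choice. If all answers were valid, its error on $S$ must be at most $\varepsilon$.

The booster must work for every sample, with $T\le2^{o(m)}$. A *projection* is a boundary between two phases, and $R(\gamma,\varepsilon,\mu)$ is the least number of projections that suffices.

The algorithms of [8] and [1], with exact projections, fit this model. Normalizing the weights is left to the weak learner. If the booster itself uses their sum, as in the stopping test of `SmoothBoost`, that counts as a projection. Our lower bounds use only Boolean weak hypotheses and allow every $F$. Our boosters, unlike those of [8, 1], do not output a simple majority.

The basic tool for the upper bounds is to run a separate online algorithm at each example, and to keep its weight above a floor chosen in advance. The following statement is an application of online gradient descent [16], whose use in boosting is known [4]. Its proof is in Appendix A.

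**Theorem 1.** *Let $l:S\to[0,1]$ satisfy $\mathbb E[l]\ge\mu$, and let $\delta>0$. There is a phase of $\lceil4/\delta^2\rceil$ rounds with $\mu$-smooth weights and the following property. If its answers are valid, then their average $\bar h$ satisfies*
$$\mathbb E[w(y\bar h-2\gamma)]\ \ge\ -\delta\qquad\text{for every $w$ with } l\le w\le1 .$$

## 2 Boosting up to density $\varepsilon$

From now on, let
$$\Gamma=\frac{4\gamma}{1-2\gamma}.$$
In the lower bounds, all other parameters are fixed and $m\to\infty$. We first show that every booster has a floor.

**Lemma 1.** *Suppose $\mu m>1$. For each round there are a scaling of the weights and a function $l:S\to[0,1]$, both determined at the start of the phase, such that $\mathbb E[l]\ge\mu-1/m$ and the scaled weights always satisfy $l\le w\le1$.*

PROOF: Let $q_j$ be the infimum of the function that computes $w_j$, and let $v$ be any value of the function that computes $w_i$. The answers at different examples can be chosen independently. So we can have $w_i=v$ while every other $w_j$ is arbitrarily close to $q_j$. Smoothness gives $\mu m v\le v+\sum_jq_j$. Hence every possible weight is at most $H=\sum_jq_j/(\mu m-1)$, and in particular $H>0$. Divide the weights by $H$ and set $l=q/H$. □

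All our lower bounds use weak learners of one type. Fix random variables $Y,Z_1,\dots,Z_P$ with finite ranges, where $Y\in\{\pm1\}$. Let $e_r$ be the least probability of error in predicting $Y$ from $Z_1,\dots,Z_r$. Give each of $m$ distinct points an independent copy of these variables, with $Y$ as its label. An *$r$-cell* is the set of examples with given values of $Z_1,\dots,Z_r$.

In each round of phase $r$, the weak learner assigns to every $r$-cell the label that has more weight in it. Ties go to a label that is most frequent in the cell. Scale the weights as in Lemma 1, and let $W_\pm(C)=\mathbb E[w\,1_C\,1_{y=\pm1}]$. Define the *imbalance* of the round as
$$\Delta=\sum_{r\text{-cells }C}|W_+(C)-W_-(C)| .$$

**Lemma 2.** *Against a booster with at most $P$ phases, the following hold with probability $1-o(1)$, simultaneously for every round of every phase $r$.*

*(a) For every event $\mathcal A$ determined by $Y,Z_1,\dots,Z_r$, the fraction of examples in $\mathcal A$ is $\Pr[\mathcal A]+o(1)$, and*
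$$\mathbb E[l\,1_{\mathcal A}]=\mathbb E\big[l\cdot\Pr[\mathcal A\mid Y,Z_1,\dots,Z_{r-1}]\big]+o(1).$$

*(b) The answer is valid if $\Delta$ exceeds $\Gamma e_r$ by a positive constant.*

*(c) The final classifier has error at least $e_P-o(1)$.*

PROOF: The floors of phase $r$ depend only on the labels and the copies of $Z_1,\dots,Z_{r-1}$. Given these, the copies of $Z_r$ are independent. Part (a) follows from Hoeffding's inequality and a union bound over constantly many events and $2^{o(m)}$ rounds.

For (b), let $M=\sum_C\min(W_+(C),W_-(C))$. Then $\mathbb E[wyh]=\Delta$ and $\mathbb E[w]=\Delta+2M$, so the answer is valid exactly when $\Delta\ge\Gamma M$. Since $w\le1$, part (a) gives $M\le e_r+o(1)$.

For (c), every answer is constant on each $P$-cell, and hence so is the final classifier. □

This weak learner is the same for all boosters, so the lower bounds also apply to randomized boosters with constant success probability.

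**Theorem 2.** *Let*
$$Q=\frac{\mu(1-2\varepsilon)}{\Gamma\varepsilon}=\frac{\mu(1-2\varepsilon)(1-2\gamma)}{4\varepsilon\gamma}.$$
*For every $\mu$, we have $R(\gamma,\varepsilon,\mu)\ge\lceil Q\rceil-1$. If $\mu\le\varepsilon$, then $R(\gamma,\varepsilon,\mu)\le\lfloor Q\rfloor$, by a booster whose number of rounds is bounded independently of $m$.*

The two bounds coincide unless $Q$ is an integer.

PROOF: *Lower bound.* Suppose a booster has $P<Q$ phases, which means $2+P\Gamma/\mu<1/\varepsilon$. Choose $c>\Gamma/\mu$ with $2+Pc<1/\varepsilon$.

Let $Y$ be uniform. If $Y$ has not yet been revealed, $Z_r$ reveals it with probability $\rho_r=c/(2+rc)$. Otherwise $Z_r$ is blank. The label is still hidden after $r$ steps with probability $2/(2+rc)$. Thus $e_r=1/(2+rc)$ and $\rho_r=ce_r$.

A cell of revealed examples contains only one label, so $\Delta$ is at least the mass of $l$ on the revealed examples. Whatever its past, an example is revealed by step $r$ with conditional probability at least $\rho_r$. Lemma 2(a) gives
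$$\Delta\ \ge\ \rho_r\mu-o(1)\ =\ c\mu e_r-o(1).$$
Since $c\mu>\Gamma$, all answers are valid. But $e_P>\varepsilon$, so the booster fails.

*Upper bound.* Let $P=\lfloor Q\rfloor+1$ and $a=2\gamma$. We maintain a classifier $g$, starting with a constant of error at most $1/2$. Let $e$ be its current error. If $e\le\varepsilon$, we stop. Otherwise $\lambda=\mu/e$ is at most 1, and we run Theorem 1 with $l=\lambda$ on the mistakes of $g$ and $l=0$ elsewhere. Taking $w=1$ where $y\bar h<a$, and $w=l$ elsewhere, we get
$$\mathbb E[(a-y\bar h)_+]-\mathbb E[l\,(y\bar h-a)_+]\ \le\ \delta. \tag{1}$$

Put $v=-g\bar h$. Then $y\bar h=v$ on the mistakes of $g$, and $y\bar h=-v$ on the other examples. Let $C=2a+\lambda(1-a)$, and define $\pi$ on $[-1,1]$ by
$$C\pi(v)=\begin{cases}0,&v\le-a,\\ v+a,&-a\le v\le a,\\ 2a+\lambda(v-a),&v\ge a.\end{cases}$$
This is the distribution function of a random threshold $\tau$. Checking the three ranges, and using $\lambda\le1$, we find
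$$C\pi(v)\le(a+v)_+,\qquad C(1-\pi(v))\le(a-v)_+-\lambda(v-a)_++\lambda(1-a).$$

Flip $g$ wherever $v\ge\tau$. A correct prediction becomes wrong with probability $\pi(v)$, and a mistake survives with probability $1-\pi(v)$. By the last display and (1), the expected new error is at most
$$\frac{\delta+\lambda(1-a)e}{C}=\frac{\delta+\mu(1-a)}{C}.$$
The booster picks the best $\tau$. With $\delta'=\delta/(\mu(1-a))$, the new error $e'$ satisfies
$$\frac1{e'}\ \ge\ \frac{1}{1+\delta'}\Big(\frac1e+\frac\Gamma\mu\Big).$$
After $P$ phases, the reciprocal of the error is therefore at least $(2+P\Gamma/\mu)/(1+\delta')^P$. Since $P>Q$, this is at least $1/\varepsilon$ for a small enough $\delta$, independent of $m$. □

Two cases deserve mention. At Kale's density $\mu=\varepsilon$, fewer than $1/(4\gamma)$ projections suffice, however small $\varepsilon$ is. With no projections, the smoothness cannot exceed $\Gamma\varepsilon/(1-2\varepsilon)\approx4\varepsilon\gamma$.

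## 3 Beyond density $\varepsilon$

The booster above places its whole floor on the current mistakes. Once the error is below $\mu$, the floor no longer fits there, and the weak learner can earn its advantage on examples that are already classified correctly. The next theorem measures the resulting cost.

**Theorem 3.** *Let $\varepsilon\le2^{-10}$ and $\mu=(1+\kappa)\varepsilon$, where $10\gamma\le\kappa\le1$. Then, with absolute implied constants,*
$$R(\gamma,\varepsilon,\mu)+1\ =\ \Theta\Big(\frac1\gamma+\frac{\kappa L}{\gamma\,(1-\kappa+\gamma)}\Big).$$
*In the upper bound, the number of rounds and the size of the final classifier are bounded independently of $m$.*

PROOF: The assumptions give $4\gamma\le\Gamma\le5\gamma\le\kappa/2$. Consider a booster with $P$ phases. Theorem 2 gives $P=\Omega(1/\gamma)$. Put $s=1-\kappa+\Gamma$, which is $\Theta(1-\kappa+\gamma)$. We obtain the second term from two weak learners, according to the size of $s$.

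*Lower bound for $s\ge1/8$.* Suppose that $(1-\varepsilon)(1-\Gamma/\kappa)^P>\varepsilon$. Choose $\rho$ slightly above $\Gamma/\kappa$, and then $b$ slightly above $\varepsilon$, so that
$$\rho(\mu-b)>\Gamma b\qquad\text{and}\qquad(1-b)(1-\rho)^P\ge b .$$
Let $\Pr[Y=-1]=b$. Each $Z_r$ reveals a hidden positive label with probability $\rho$, and never reveals a negative one. Positives remain the majority among the hidden examples, so $e_r=b$ for all $r\le P$.

Since $l\le1$, the positives carry floor mass at least $\mu-b-o(1)$. By Lemma 2(a), $\Delta\ge\rho(\mu-b)-o(1)$. So all answers are valid and the booster fails. This contradiction shows that
$$P\ \ge\ \frac{\ln((1-\varepsilon)/\varepsilon)}{-\ln(1-\Gamma/\kappa)}\ \ge\ \Big(\frac\kappa\Gamma-1\Big)\ln\frac{1-\varepsilon}\varepsilon\ =\ \Omega\Big(\frac{\kappa L}\gamma\Big),$$
which is the required bound when $s\ge1/8$.

*Lower bound for $s<1/8$.* Here we use slightly biased signals, as in lower bounds on the number of calls [5, 12]. Suppose $P\le L/(128\,\Gamma s)$. Let $\Pr[Y=-1]=b$, where $b>\varepsilon$ is close enough to $\varepsilon$ that
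$$\mu-b\ge(1-s)b\qquad\text{and}\qquad b/(1-b)\le2\varepsilon.$$
Set
$$\theta=8s<1,\qquad p=\frac\Gamma{2s}\le\frac12,\qquad u=\frac{p\theta}{1-p}\le8\Gamma\le1 .$$

Let $O_r$ be the odds of $Y=-1$ given $Z_1,\dots,Z_r$. Call an $r$-cell *active* if $(1+u)O_r\le1$, and *frozen* otherwise. In a frozen cell, all later signals are blank. In an active cell, the next signal is a bit. It equals 1 with probability $p$ if $Y=+1$, and with probability $p(1-\theta)$ if $Y=-1$.

A signal 1 multiplies the odds by $1-\theta$, and a signal 0 multiplies them by $1+u$. So the odds never exceed 1, and $e_r=b$ for all $r$.

Given $Y=-1$, a step in an active cell multiplies the odds in expectation by
$$p(1-\theta)^2+(1-p+p\theta)(1+u)\ =\ 1+u\theta\ \le\ 1+64\,\Gamma s .$$
Hence, for $r\le P$, the expectation of $O_r$ given $Y=-1$ is at most $2\varepsilon\exp(64\,\Gamma sP)\le2\sqrt\varepsilon$. A frozen cell has odds above $1/2$. By Markov's inequality, a negative example is frozen with probability at most $4\sqrt\varepsilon\le1/8$.

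Fix a phase $r$, and split $b=b_{\rm act}+b_{\rm fr}$ according to the state of the $(r-1)$-cell. We have just shown that $b_{\rm fr}\le b/8$, so $ub_{\rm fr}\le\Gamma b\le sb$. The frozen positives have probability at most $(1+u)b_{\rm fr}$. Up to $o(1)$, the floor mass on the active positives is therefore at least
$$\mu-b-(1+u)b_{\rm fr}\ \ge\ b_{\rm act}-2sb .$$
Now consider only the cells with $Z_r=1$. Using $w\ge l$ on their positives and $w\le1$ on their negatives, we get
$$\Delta+o(1)\ \ge\ p(b_{\rm act}-2sb)-p(1-\theta)b_{\rm act}\ =\ p(\theta b_{\rm act}-2sb)\ \ge\ 5psb\ =\ \tfrac52\Gamma b .$$
All answers are valid and the booster fails. Thus $P>L/(128\,\Gamma s)$, as required.

*Upper bound.* First apply Theorem 2 with target error $\mu$, which takes $O(1/\gamma)$ phases. We then split and merge cells, as in boosting by branching programs [14].

We maintain a partition of $S$, initially given by the classifier just obtained, and predict the majority label in each cell. Let $e$ be the error of this prediction. Let $\mathcal H$ be the conditional entropy, in nats, of the label of a uniform example given its cell. Initially $e\le\mu$ and $\mathcal H\le H_2(\mu)=O(\mu L)$, where $H_2$ is the binary entropy function.

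If $e\le\varepsilon$, we stop. Otherwise, consider a cell whose majority and minority labels have masses $A$ and $B$, as fractions of $S$. Set $l=1$ on its minority and $l=\kappa B/A$ on its majority. Then $\mathbb E[l]=(1+\kappa)e\ge\mu$. Run Theorem 1 with $\delta=\gamma\mu/2$. Split each cell according to the value of $\bar h$, rounded towards zero to a multiple of $\delta$.

For a subcell, let $A'$ and $B'$ be the masses of its parent's majority and minority labels, and put $\alpha=A'B/A$. Summing over all subcells,
$$\sum\alpha=e,\qquad e-e'=\sum(B'-A')_+,$$
where $e'$ is the new error. In particular, the error never increases. Let $X=\sum(\kappa\alpha-B')_+$.

We now choose $w$ in Theorem 1. In each subcell, take $w=1$ on the parent's minority label. On the other label, take the constant value that makes its weighted mass the point of $[\kappa\alpha,A']$ nearest to $B'$. Then $l\le w\le1$, and the two weighted masses differ by $(\kappa\alpha-B')_++(B'-A')_+$. On the subcell, $\bar h$ is within $\delta$ of a constant in $[-1,1]$. Therefore
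$$X+(e-e')+\delta\ \ge\ \mathbb E[wy\bar h]\ \ge\ 2\gamma\mu-\delta .$$
So either $e-e'\ge\gamma\mu/2$ or $X\ge\gamma\mu/2$. The first case occurs in at most $2/\gamma$ phases.

We show that in the second case the entropy drops. Let $n'=A'+B'$, $q=B/(A+B)$ and $q'=B'/n'$. Splitting lowers $\mathcal H$ by $\sum n'\,\mathbf{RE}(q'\parallel q)$, where $\mathbf{RE}$ is the relative entropy between Bernoulli distributions. All terms are nonnegative. Keep only the subcells with $B'<\kappa\alpha$, and for these put $d=\alpha-B'$. They satisfy
$$n'(q-q')=(1-q)d\ge d/2,\qquad n'q\le\alpha .$$
Since $\mathbf{RE}(q'\parallel q)\ge(q-q')^2/(2q)$ for $q'\le q$, the drop is at least $\frac18\sum d^2/\alpha$.

For these subcells, $d\ge(1-\kappa)\alpha$ and $\kappa d\ge\kappa\alpha-B'$. The second inequality gives $\sum d\ge X/\kappa\ge\gamma\mu/(2\kappa)$. Using the first inequality, and separately Cauchy–Schwarz with $\sum\alpha\le\mu$, we obtain
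$$\frac18\sum\frac{d^2}\alpha\ \ge\ \frac18\Big(\sum d\Big)\max\Big\{1-\kappa,\ \frac{\sum d}\mu\Big\}\ \ge\ \frac{\gamma\mu(1-\kappa+\gamma)}{48\kappa}\ =:\ J .$$

Finally, we merge cells to keep the partition small. Choose $0<\xi\le1/2$ with $H_2(\xi)\le J/2$. Cut $[0,1]$ into $O(1/\xi)$ intervals of length at most $\xi$, with $1/2$ as an endpoint. Merge all subcells whose fractions of positive labels lie in the same interval. This leaves the error unchanged and raises $\mathcal H$ by at most $H_2(\xi)$.

A phase of the first kind thus raises $\mathcal H$ by at most $J/2$, and any other phase lowers it by at least $J/2$. The number of phases is at most $4/\gamma+2H_2(\mu)/J$, which has the claimed order. □

## 4 A booster with few rounds

The boosters above spend many rounds in each phase. If we give up a constant factor in smoothness, the number of rounds can be brought close to Kale's.

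**Theorem 4.** *Let $\varepsilon\le2^{-10}$ and $\mu\le\varepsilon/100$. There is a $\mu$-smooth booster that reaches error $\varepsilon$ with $O(\mu/(\varepsilon\gamma))$ projections and $O(L\log L/\gamma^2)$ rounds.*

The main step halves the error of a classifier. It permanently retires examples whose score becomes large, a device used by Long and Servedio [11]. As a result, an out-of-date floor distorts the weight of an example during at most one phase.

**Lemma 3.** *Let $\mathcal D$ be a distribution on $S$, let $g$ have error at most $\beta\le1$ under $\mathcal D$, and let $0<\nu\le\beta/80$. There is a procedure with $O(\log(2/\beta)/\gamma^2)$ rounds and $O(\nu/(\beta\gamma))$ projections that, given valid answers, returns a classifier of error at most $\beta/2$ under $\mathcal D$. It submits weights proportional to $\mathcal D(j)w_j$, where always $0\le w\le1$ and $\mathbb E_{\mathcal D}[w]\ge\nu$. Between projections, $w_j$ is computed from $y_j$, $g(x_j)$ and the answers at $x_j$.*

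PROOF: Let $\ell=\ln(20/\beta)$ and $T=\lceil20\ell/\gamma^2\rceil\le21\ell/\gamma^2$. Each point has a score $z$, initially $-\ell$. An answer $h$ changes the score by $-\gamma gh$. Once $z\ge\ell$, the point is *retired* and its score stays fixed. After at most $T$ rounds, we output $-g$ on the retired points and $g$ on the others.

Call the examples with $g\ne y$ *mistakes*. Define the nominal weight $\tilde w$ to be $1/20$ on unretired mistakes, $\min(1,e^z)$ on the other unretired examples, and 0 on retired examples. We use $w=\max(\tilde w,l)$ for a floor $l$ with $\mathbb E_{\mathcal D}[l]=\nu$. We choose the floors so that the total excess weight satisfies
$$\Xi:=\sum_t\mathbb E_{\mathcal D}[w^{(t)}-\tilde w^{(t)}]\ \le\ \frac{\beta\ell}{20\gamma}. \tag{2}$$

If $\nu\le\beta\gamma/420$, take $l=\nu$ everywhere and make no projections. Then $\Xi\le\nu T$, which gives (2).

Otherwise, project at the start and then every $K=\lceil\beta\ell/(80\nu\gamma)\rceil$ rounds. This makes $O(\nu/(\beta\gamma))$ projections. At each one, let $U$ be the set of unretired mistakes. If $\mathcal D(U)\le\beta/4$, stop early. If not, set $l=\nu/\mathcal D(U)$ on $U$ and $l=0$ elsewhere. Since $l\le4\nu/\beta\le1/20$, excess weight occurs only on mistakes retired since the last projection. Each mistake is in that state for at most $K-1$ rounds. So $\Xi\le4\nu(K-1)$, and (2) holds again.

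Let $f(z)=e^z$ for $z\le0$ and $f(z)=1+z$ for $z\ge0$. Give a mistake the potential $(\ell+1-z)/20$, and any other example the potential $f(z)$. These potentials are nonnegative. Their average $\Phi$ under $\mathcal D$ is initially at most
$$e^{-\ell}+\beta(2\ell+1)/20\ \le\ \beta\ell/5 .$$
For $|t|\le1/2$ we have $f(z+t)\le f(z)+f'(z)(t+t^2)$. So a valid answer changes $\Phi$ by at most
$$-\gamma\,\mathbb E_{\mathcal D}[\tilde wyh]+\gamma^2\mathbb E_{\mathcal D}[\tilde w]\ \le\ -\gamma^2\mathbb E_{\mathcal D}[\tilde w]+\gamma\,\mathbb E_{\mathcal D}[w-\tilde w].$$
Summing over the rounds and using (2),
$$\Phi_{\rm final}+\gamma^2\sum_t\mathbb E_{\mathcal D}[\tilde w^{(t)}]\ \le\ \beta\ell/4 .$$

A retired example that is not a mistake has potential at least $\ell$, so such examples have mass at most $\beta/4$. The mistakes that are never retired also have mass at most $\beta/4$. This is immediate after an early stop. Otherwise it follows from the last display, because they have nominal weight $1/20$ in each of $T\ge20\ell/\gamma^2$ rounds. These two sets contain all errors of the output. □

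PROOF OF THEOREM 4: Let $\sigma=\varepsilon L$, which is below $1/4$. We first reach error $4\sigma$ by composing two boosters, in the manner of [5, 10].

The outer booster takes $n=\lceil8L\rceil$ steps. It keeps a counter $c_j$, initially 0, at each example. Define
$$G(c)=\int_{-\infty}^c\min(1,\sigma e^t)\,dt,\qquad u_j=\max(\sigma,G'(c_j)).$$
In each step, let $\mathcal D$ be proportional to $u$. Starting from a constant classifier, apply Lemma 3 with $\beta=1,\frac12,\frac14,\frac18$ and $\nu=\mu/\sigma\le1/640$. This produces a classifier of error at most $1/16$ under $\mathcal D$. Add 1 to $c_j$ if it errs on example $j$, and subtract $1/2$ otherwise.

The submitted weights $u_jw_j$ are computed locally between projections. They are at most 1 and have average at least $\sigma\nu=\mu$, so they are $\mu$-smooth.

An error raises $G(c_j)$ by at most $3u_j$, and a correct prediction lowers it by at least $(u_j-\sigma)/4$. So one step changes $\mathbb E[G(c)]$ by at most
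$$\Big(\frac3{16}-\frac{15}{64}\Big)\mathbb E[u]+\frac\sigma4\ \le\ \frac\sigma4 .$$
At the end, $\mathbb E[G(c)]\le\sigma(1+n/4)\le\sigma n/2$. If at least half of the $n$ classifiers err on example $j$, then $c_j\ge n/4$ and $G(c_j)\ge n/4-\ln(1/\sigma)\ge n/8$. Their majority therefore has error at most $4\sigma$. This stage uses $O(L/\gamma^2)$ rounds and $O(n\nu/\gamma)=O(\mu/(\varepsilon\gamma))$ projections.

Next, apply Lemma 3 with $\mathcal D$ uniform, $\nu=\mu$, and $\beta=4\sigma,2\sigma,\sigma,\dots$, for as long as $\beta>\varepsilon$. There are $O(\log L)$ applications, each with $O(L/\gamma^2)$ rounds. Their projection bounds $O(\mu/(\beta\gamma))$ form a geometric series with sum $O(\mu/(\varepsilon\gamma))$. □

For smoothness $\Theta(\varepsilon)$, this booster makes a factor $L$ fewer projections than that of [1], and uses a factor $O(\log L)$ more rounds. By Theorem 2, its number of projections is optimal up to a constant. We do not know whether the factor $\log L$ can be removed, or whether the output can be made a simple majority.

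## A Gradient Descent above a Floor

PROOF OF THEOREM 1: Let $K=\lceil4/\delta^2\rceil$ and $\eta=1/(2\sqrt K)$. The phase is given in Figure 1.

> **Initialization:** Set $w_j^{(1)}=1$ for every $j$.
>
> **For** $t=1,\dots,K$:
> 1. Submit $w^{(t)}$ and receive $h_t$.
> 2. At each example $j$, compute $d_j^{(t)}=y_jh_t(x_j)-2\gamma$.
> 3. Let $w_j^{(t+1)}$ be the point of $[l_j,1]$ nearest to $w_j^{(t)}-\eta\,d_j^{(t)}$.

Figure 1: One phase with floor $l$

The update at example $j$ uses only the answers at $x_j$. The weights lie between $l$ and 1, so they are $\mu$-smooth whatever the answers are.

Fix $w$ with $l\le w\le1$. Clipping to $[l_j,1]$ does not increase the distance to $w_j$, and $|d_j^{(t)}|\le2$. Hence
$$(w_j^{(t+1)}-w_j)^2\ \le\ (w_j^{(t)}-w_j)^2-2\eta\,d_j^{(t)}(w_j^{(t)}-w_j)+4\eta^2 .$$
Summing over $t$ gives
$$\sum_{t=1}^K d_j^{(t)}(w_j^{(t)}-w_j)\ \le\ \frac1{2\eta}+2\eta K\ =\ 2\sqrt K .$$
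A valid answer satisfies $\mathbb E[w^{(t)}d^{(t)}]\ge0$. Averaging over $j$ and dividing by $K$, we conclude that
$$\mathbb E[w(y\bar h-2\gamma)]\ \ge\ -2/\sqrt K\ \ge\ -\delta .\qquad\square$$
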